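# Interval-based Synthesis: Exact Complexity over Finite Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the complexity of finite synthesis for the interval temporal logic $\mathsf{AB\bar B}$ extended with an equivalence relation over time points, a problem that Montanari and Sala classified as decidable and non-primitive recursive. We use their game, in the form where the players label each interval with proposition letters and with the truth values of the temporal subformulas of the specification. We prove that the problem is complete for the hyper-Ackermannian class $\mathbf F_{\omega^\omega}$, so it is not even multiply recursive. With $k\ge0$ nested equivalence relations it is $\mathbf F_{\Omega_{k+1}}$-complete, where $\Omega_h$ is a tower of $h$ copies of $\omega$, and it is $\mathbf F_{\varepsilon_0}$-complete when $k$ is part of the input. We also extend decidability to every decidable hereditary class of binary relational structures whose finitely coloured members are well-quasi-ordered. For a total preorder, the problem is $\mathbf F_{\Omega_3}$-complete. Finally, finite synthesis for $\mathsf{AB}$ becomes undecidable if the modality $\langle\bar L\rangle$ is added, or if temporal subformulas are not declared.

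## 1 Introduction

Church's synthesis problem [Chu57] asks whether a system can meet a specification whatever its environment does. Büchi and Landweber solved it for monadic second-order logic over the natural numbers [BL69]. Montanari and Sala [MS14] formulated it for Halpern and Shoham's logic of time intervals [HS91].

The main theorem of [MS14] states that, over finite linear orders, synthesis is decidable and non-primitive recursive for $\mathsf{AB\bar B}{\sim}$, the logic of Allen's relations *meets*, *begun by* and *begins* with an equivalence relation over points. The same paper states undecidability when *met by* is added. The journal version [MS22] gives Ackermann-hardness as the lower bound, and extends decidability to several equivalence relations under a refinement condition. With two unrelated equivalence relations, even finite satisfiability is undecidable [MPaS14]. We know of no matching bounds for any of these decidable synthesis problems.

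In this paper, we provide such bounds. The Ackermannian lower bound is tight for $\mathsf{AB\bar B}$, but for $\mathsf{AB\bar B}{\sim}$ the right class is $\mathbf F_{\omega^\omega}$, and each further nested equivalence adds one level to the tower of $\omega$'s. We also prove decidability for a general family of relations over points, which includes total preorders and forest orders. For a fixed positive number of nested equivalences, and for a total preorder, synthesis lies exactly one level of the tower above satisfiability.

Our game is that of [MS14] with one adjustment: the players declare only the temporal requests that occur in the specification. Section 3 shows that, without this adjustment, the problem collapses to satisfiability, whose complexity we also determine. We quote [MS22] only for the results announced in its abstract.

The lower bounds rest on known hardness results, chiefly those of Balasubramanian and Schmidt for nested reset counter systems [BS26] and of Haddad, Schmitz and Schnoebelen for Petri data nets [HSS12]. Encoding faulty computations backwards is an established method [DL09, MS13]. Decker and Thoma [DT16] applied it to freeze LTL with nested data, for which tight bounds are given in [BS26]. The idea of using the environment to enforce injectivity comes from [MS14], as does the use of a well-quasi-order to bound plays. We replace the contraction of strategy trees in [MS14] by a rank argument in the style of monotonic games [ABd08]. Our condition on the relations parallels the one studied by Lasota for Petri nets with data [Las16].

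Sections 2 and 3 define the logics and the game. Section 4 summarizes the results (Table 1) and gives the reductions. Section 5 proves decidability and the matching upper bounds.

## 2 The logic $\mathsf{AB\bar B}[\mathcal K]$ and its fragments

An *interval structure* consists of points $0,\dots,n$ and a valuation that assigns a set of proposition letters to each interval $[x,y]$, with $0\le x\le y\le n$. The intervals ending at $y$ form *row* $y$, and those beginning at $x$ form *column* $x$. Formulas are built from letters by Boolean connectives and modalities. On $[x,y]$:

- $\langle A\rangle\psi$ holds if $\psi$ holds on some $[y,z]$;
- $\langle B\rangle\psi$ holds if $\psi$ holds on some $[x,z]$ with $z<y$;
- $\langle\bar B\rangle\psi$ holds if $\psi$ holds on some $[x,z]$ with $z>y$;
- $\langle\bar A\rangle\psi$ holds if $\psi$ holds on some $[w,x]$;
- $\langle\bar L\rangle\psi$ holds if $\psi$ holds on some $[w,z]$ with $z<x$.

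Fragments are named after their modalities. We write $[R]$ for $\neg\langle R\rangle\neg$, and we use the shorthands
$$\pi=[B]\mathsf{false},\qquad \mathsf{unit}=\neg\pi\wedge[B]\pi,\qquad \mathsf{beg}(\psi)=\langle B\rangle(\pi\wedge\psi),\qquad \mathsf{end}(\psi)=\langle A\rangle(\pi\wedge\psi).$$
The first two define the intervals $[x,x]$ and $[x,x+1]$, respectively. On $[x,y]$, the formula $\mathsf{beg}(\psi)$ says that $x<y$ and $\psi$ holds on $[x,x]$, and $\mathsf{end}(\psi)$ says that $\psi$ holds on $[y,y]$. On $[0,0]$, the formula $[G]\psi=[A][A]\psi$ says that $\psi$ holds everywhere. Its dual is $\langle G\rangle\psi$.

Let $\mathcal K$ be a class of finite structures over a finite set of binary relation symbols. We always assume that $\mathcal K$ is *hereditary*, that is, closed under isomorphism and induced substructures. Each symbol $r$ gives two *special letters*, which express $r(x,y)$ and $r(y,x)$ on $[x,y]$. For a symmetric relation, one letter suffices.

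A valuation is *legal* if its special letters are induced in this way by a member of $\mathcal K$ with domain $\{0,\dots,n\}$. A *model* of $\varphi$ is a legal structure in which $\varphi$ holds on $[0,0]$. The resulting logic with modalities $A,B,\bar B$ is denoted by $\mathsf{AB\bar B}[\mathcal K]$. Two cases have their own names.

- In $\mathsf{AB\bar B}{\sim_k}$, the relations are $k$ nested equivalences ${\sim_1}\supseteq\dots\supseteq{\sim_k}$. We let $\sim_0$ be the universal relation. The cases $k=0$ and $k=1$ are $\mathsf{AB\bar B}$ and $\mathsf{AB\bar B}{\sim}$. When $k$ is part of the input, it is written in unary.
- In $\mathsf{AB\bar B}{\preceq}$, there is one total preorder, with letters $\preceq$ and $\succeq$. Their conjunction is written $\approx$. This logic compares ordered data values at the endpoints of an interval.

A sequence $x_0,x_1,\dots$ in a quasi-order is *bad* if there are no $i<j$ with $x_i\le x_j$. A *well-quasi-order* has no infinite bad sequence. For structures with coloured elements, we write $C\le D$ if $C$ is isomorphic, colours included, to an induced substructure of $D$.

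**Definition 1.** A hereditary class $\mathcal K$ is *tame* if membership in it is decidable and, for each finite set of colours, $\le$ is a well-quasi-order on its coloured members.

Nested equivalences and total preorders are tame by Higman's lemma. Forest orders, that is, ancestor relations of finite forests, are tame by Kruskal's theorem [Kru60].

## 3 The finite synthesis problem

Given a formula $\varphi$, let $\Sigma$ consist of its letters and the special letters. Its *temporal requests* are its subformulas of the form $\langle R\rangle\psi$. Let $\Sigma^T$ consist of $\Sigma$ and these requests. An instance of the problem is a pair $(\varphi,\Sigma^T_\square)$, where $\Sigma^T_\square\subseteq\Sigma^T$ is owned by Spoiler (he). The rest is owned by Duplicator (she).

**Definition 2.** The game proceeds in rounds $y=0,1,\dots$. In round $y$, the following is repeated until row $y$ is completely labelled. Spoiler chooses an unlabelled interval $[x,y]$ and a subset of $\Sigma^T_\square$. Duplicator answers with a subset of $\Sigma^T\setminus\Sigma^T_\square$. The union of the two sets is the label $\lambda(x,y)$.

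The labelling obtained after round $n$ is *successful* if its letters form a model of $\varphi$ over $\{0,\dots,n\}$ and each label contains exactly the requests that are true on its interval in that model. The *finite synthesis problem* asks whether Duplicator can force a successful labelling after some round.

For $\Sigma^T_\square=\emptyset$, this is finite satisfiability.

In [MS14], requests are drawn from an extended closure. It contains $\langle R\rangle\psi$ and $\langle R\rangle\neg\psi$ for every subformula $\psi$ and every $R\in\{A,\bar A,B,\bar B\}$. Read literally, this allows Spoiler to prevent success after round $0$ as soon as he owns anything.

- If he owns a $B$- or $\bar B$-request, he declares it everywhere.
- If he owns an $A$-request, he gives it different values on $[0,1]$ and $[1,1]$. For an $\bar A$-request, he uses $[0,0]$ and $[0,1]$.
- Otherwise he owns a letter $a$ of $\varphi$. To succeed with two or more points, Duplicator must declare $\langle\bar B\rangle a$ or $\langle\bar B\rangle\neg a$ on $[0,0]$. He then never fulfils that request.

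Under the literal reading, an instance is therefore either a satisfiability question or is decided in round $0$. The complexity of that version is the one given for satisfiability in Theorem 8. At the other extreme, declaring no requests at all makes the problem undecidable (Theorem 5). Unless stated otherwise, synthesis refers to Definition 2.

## 4 The overall picture: hardness and undecidability

We use the fast-growing complexity classes of [Sch16]. For a strictly increasing function $g$, let
$$F_{g,0}=g,\qquad F_{g,\alpha+1}(x)=F_{g,\alpha}^{x+1}(x),\qquad F_{g,\alpha}(x)=F_{g,\alpha(x)}(x)\ \text{ for limit }\alpha,$$
where $\alpha(x)$ is the standard fundamental sequence. We write $F_\alpha$ when $g$ is the successor function. The class $\mathbf F_\alpha$ contains the problems decidable in time $F_\alpha(p(n))$, for some $p$ below level $\alpha$ of the extended Grzegorczyk hierarchy. We put $\Omega_1=\omega$ and $\Omega_{h+1}=\omega^{\Omega_h}$, so that $\varepsilon_0(x)=\Omega_{x+1}$.

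| Logic | Finite satisfiability | Finite synthesis |
|---|---|---|
| $\mathsf{AB\bar B}$ | EXPSPACE-complete [MPSS10] | $\mathbf F_\omega$-complete (hardness: [MS14]) |
| $\mathsf{AB\bar B}{\sim}$ | $\mathbf F_\omega$-complete (hardness: [MS13]) | $\mathbf F_{\omega^\omega}$-complete |
| $\mathsf{AB\bar B}{\sim_k}$, fixed $k\ge2$ | $\mathbf F_{\Omega_k}$-complete | $\mathbf F_{\Omega_{k+1}}$-complete |
| $\mathsf{AB\bar B}{\sim_k}$, $k$ in the input | $\mathbf F_{\varepsilon_0}$-complete | $\mathbf F_{\varepsilon_0}$-complete |
| $\mathsf{AB\bar B}{\preceq}$ | $\mathbf F_{\Omega_2}$-complete | $\mathbf F_{\Omega_3}$-complete |
| $\mathsf{AB\bar B}[\mathcal K]$, $\mathcal K$ tame | decidable | decidable |
| $\mathsf{AB\bar L}$ | decidable [MPuS10] | undecidable |

*Table 1. All entries are proved below, except satisfiability in the first and last rows.*

All our reductions pass through one intermediate model. A *token machine* over $\mathcal K$ builds a member of $\mathcal K$ one point at a time, starting from the empty structure. Some points carry a *token*, which has one of finitely many colours. A *guard* is a Boolean combination of colours and special letters. It is evaluated on a token at $x$ with respect to the newest point $z$, the special letters being read on $[x,z]$.

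The program is a finite directed graph of *instructions*, with an initial instruction $\iota_0$. An instruction $\iota$ has three guards $\mathsf{forbid}_\iota$, $\mathsf{erase}_\iota$ and $\mathsf{pick}_\iota$, which are false unless specified. It may also have a colour to create. It is executed as follows.

1. A new point $z$ is added, in any way that keeps the structure in $\mathcal K$.
2. The execution blocks if some token satisfies $\mathsf{forbid}_\iota$.
3. All tokens satisfying $\mathsf{erase}_\iota$ are removed, together with *at most one* token satisfying $\mathsf{pick}_\iota$. Picking nothing is always allowed.
4. If $\iota$ creates a colour, a token of that colour is put on $z$.

Control then passes to any successor of $\iota$. A distinguished instruction $\mathit{halt}$ forbids every token, picks nothing, and has no successor. The machine *accepts* if it can execute $\mathit{halt}$. It is *pick-free* if all its picking guards are false.

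To describe a machine $\mathcal M$ by a formula, we use one letter for each instruction, and letters $\mathit{del}$, $\mathit{pk}$, $\mathit{echo}$ and $\mathit{bit}$. Spoiler owns only $\mathit{bit}$. The instruction of step $y$ is written on $[y,y]$. The letters $\mathit{del}$ and $\mathit{pk}$ on $[x,y]$ say that the token at $x$ is removed, respectively picked, at step $y$.

Inside guards, a colour $c$ stands for the disjunction of $\mathsf{beg}(\iota)$ over the instructions that create $c$. Let
$$\mathsf{live}=\Big(\bigvee_c c\Big)\wedge[B]\neg\mathit{del},\qquad \mathsf{just}=\langle B\rangle\mathit{pk}\wedge[B][B]\neg\mathit{pk}.$$
Thus $\mathsf{just}$ holds on $[x,y+1]$ exactly when the first occurrence of $\mathit{pk}$ in column $x$ is on $[x,y]$. We define
$$\varphi_{\mathcal M}=\iota_0\wedge\langle A\rangle\mathsf{end}(\mathit{halt})\wedge[G](\psi_1\wedge\psi_2\wedge\psi_3\wedge\psi_4),$$
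where
$$\begin{aligned}
\psi_1&=\pi\to\bigvee_\iota\Big(\iota\wedge\bigwedge_{\iota'\ne\iota}\neg\iota'\Big),\\
\psi_2&=\mathsf{unit}\to\bigvee_{\iota'\text{ successor of }\iota}\big(\mathsf{beg}(\iota)\wedge\mathsf{end}(\iota')\big),\\
\psi_3&=\bigwedge_\iota\Big(\mathsf{end}(\iota)\to\Big(\neg(\mathsf{live}\wedge\mathsf{forbid}_\iota)\wedge\big(\mathit{pk}\to(\mathsf{live}\wedge\mathsf{pick}_\iota)\big)\\
&\hspace{9em}\wedge\big(\mathit{del}\leftrightarrow(\mathit{pk}\vee(\mathsf{live}\wedge\mathsf{erase}_\iota))\big)\Big)\Big),\\
\psi_4&=\mathsf{just}\to\big(\langle B\rangle(\mathit{pk}\wedge\mathit{bit})\leftrightarrow\mathsf{end}(\mathit{echo})\big).
\end{aligned}$$

The formula $\psi_4$ adapts the injectivity gadget of [MS14] by delaying the answer for one round. The delay matters, because Duplicator commits to the $A$-requests of a row at her first move in that row, possibly before she has seen the relevant bit.

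**Lemma 1.** $\mathcal M$ accepts if and only if $(\varphi_{\mathcal M},\{\mathit{bit}\})$ is a positive instance of finite synthesis. If $\mathcal M$ is pick-free, it accepts if and only if $\varphi_{\mathcal M}$ has a model.

*Proof.* Take an accepting execution with steps $0,\dots,n$. Duplicator plays the instruction letters, the special letters, $\mathit{del}$ and $\mathit{pk}$ as the execution prescribes. She puts $\mathit{echo}$ on $[y+1,y+1]$ exactly when row $y$ contains an interval with $\mathit{pk}\wedge\mathit{bit}$. Each row and each column contains at most one $\mathit{pk}$, so the letters form a model after round $n$, whatever Spoiler does.

She can also declare all requests correctly. The $B$-requests contain no other modality than $B$, so their values depend only on earlier rows. The requests $\mathsf{end}(\cdot)$ in row $y$ depend only on her own letters on $[y,y]$, which she knows before round $y$. The request $\langle A\rangle\mathsf{end}(\mathit{halt})$ is true everywhere, and the two requests introduced by $[G]$ are false everywhere.

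Conversely, consider a model with last point $n$. By $\psi_1$ and $\psi_2$, its point intervals spell a path of instructions starting at $\iota_0$. This path contains $\mathit{halt}$, necessarily at $n$. Suppose that each row contains at most one $\mathit{pk}$. Induction on $y$, using $\psi_3$ and heredity, shows that the model describes an execution in which $x$ carries a token just before step $y$ exactly when $\mathsf{live}$ holds on $[x,y]$. Hence $\mathcal M$ accepts. For a pick-free machine the supposition always holds, since $\psi_3$ excludes $\mathit{pk}$.

In general, Spoiler can enforce it. In each round he plays $\mathit{bit}$ until Duplicator first answers with $\mathit{pk}$, and $\neg\mathit{bit}$ afterwards. Suppose that a resulting model has two occurrences of $\mathit{pk}$ in row $y$. Let $[x,y]$ and $[x',y]$ be the first two played, so that only the former carries $\mathit{bit}$. Since $\mathit{halt}$ picks nothing, $y<n$. Since $\mathit{pk}$ implies both $\mathsf{live}$ and $\mathit{del}$, it occurs at most once per column. Thus $\mathsf{just}$ holds on $[x,y+1]$ and on $[x',y+1]$, and $\psi_4$ requires both $\mathit{echo}$ and $\neg\mathit{echo}$ on $[y+1,y+1]$. This is impossible. ∎

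Token machines will run other systems backwards. A transition relation $\to$ on a quasi-ordered set is *monotone* if $s\le s'$ and $s\to t$ imply $s'\to t'$ for some $t'\ge t$. We say that $s$ *covers* $t$ if $s\to^*t'$ for some $t'\ge t$. A relation $\rightsquigarrow$ *undoes* $\to$ if:

- (a) whenever $t\rightsquigarrow s$, there is $t'\ge t$ with $s\to t'$;
- (b) whenever $s'\to t'\ge t$, there is $s\le s'$ with $t\rightsquigarrow s$.

**Lemma 2.** If $\to$ is monotone and $\rightsquigarrow$ undoes it, then $s_0$ covers $t$ if and only if $t\rightsquigarrow^*s$ for some $s\le s_0$.

*Proof.* Given a covering run, apply (b) to its steps from the last to the first. The converse follows by induction from (a) and monotonicity. ∎

We first consider *nested reset counter systems* of height $h$ [BS26]. Their configurations are finite unordered rooted trees of height at most $h$, labelled from a finite set. We have $s\le t$ if $s$ is obtained from $t$ by deleting subtrees. The root has depth $0$, and each node counts as its own ancestor.

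A transition has the form $(a_0,\dots,a_i)\to(b_0,\dots,b_j)$, with $i,j\le h$. Put $m=\min(i,j)$. The transition applies to a path from the root labelled $a_0,\dots,a_i$. If $i>m$, it deletes the subtree rooted at the node of depth $m+1$ of the path. If $j>m$, it extends the path by fresh nodes to depth $j$. It then relabels the path by $b_0,\dots,b_j$. A transition with $i=j<h$ may also *reset* a label $e$: it then deletes all children of the last node of the path that are labelled $e$, with their subtrees. These transitions are monotone.

**Theorem 1** ([BS26, Theorem 2]; [DT16, BS26]). For fixed $h\ge1$, deciding whether one given tree covers another in a nested reset counter system of height $h$ is $\mathbf F_{\Omega_h}$-hard. When $h$ is part of the input, it is $\mathbf F_{\varepsilon_0}$-hard.

We may assume that both trees are single nodes, labelled $a_{\rm in}$ and $a_{\rm fin}$. To see this, use the root label as a program counter and introduce a fresh label for every other node of the two trees. One chain of new transitions builds the initial tree top-down and restores its labels bottom-up. Another matches the target top-down, marking each matched node with its fresh label.

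For a transition as above, let $t\rightsquigarrow s$ hold when $s$ is obtained as follows. Choose a path $v_0,\dots,v_l$ from the root of $t$, with $0\le l\le j$ and labels $b_0,\dots,b_l$, such that:

- (U1) if $l>m$, the subtree of $v_{m+1}$ consists of $v_{m+1},\dots,v_l$ only;
- (U2) if the transition resets $e$ and $l=i$, then $v_i$ has no child labelled $e$.

Delete $v_{m+1},\dots,v_l$, if there are any. Extend the remaining path by fresh nodes to depth $i$, and relabel it by $a_0,\dots,a_i$.

This relation undoes $\to$. For (a), apply the transition to the relabelled path of $s$. A deleted subtree contains only fresh nodes. A reset deletes nothing, by (U2) if $l=i$ and by freshness if $l<i$. The result is $t$ with the path $v_0,\dots,v_l$ extended to depth $j$.

For (b), regard $t$ as an ancestor-closed part of $t'$. Let $v_0,\dots,v_l$ be the portion lying in $t$ of the path written by the transition. Condition (U1) holds because nodes of that path of depth greater than $m$ have just been created. Condition (U2) holds because the reset has just been performed. Map the relabelled path of $s$ onto the path read in $s'$, and every other node to itself. This shows $s\le s'$.

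**Lemma 3.** Let $h\in\{k,k+1\}$. Coverability at height $h$ reduces in polynomial time, uniformly in $k$, to acceptance by token machines over $k$ nested equivalences. If $h=k$, the machine is pick-free.

*Proof.* A tree is represented by one token for each node. A node of depth $d$ with label $a$ has colour $(d,a)$. We maintain the following invariant.

> (R) If $d\le k$ and the nodes $u,v$ have depth at least $d$, then $u\sim_dv$ exactly when they have the same ancestor of depth $d$.

The machine first creates $(0,a_{\rm fin})$. It then executes any sequence of the blocks described below, of which there is one for each transition. Finally, it erases $(0,a_{\rm in})$ and executes $\mathit{halt}$. This last part succeeds exactly when the current tree is the single node $a_{\rm in}$. By Lemma 2, it suffices to show that the blocks implement $\rightsquigarrow$.

The first instruction of a block creates a *cursor* token at its point $z$. The other instructions forbid $\mathit{cursor}\wedge\neg{\sim_k}$, so that their points are $\sim_k$-equivalent to $z$. The last one erases the cursor. In addition, the instructions do the following.

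1. For each $d\le\min(j,k)$, the first instruction forbids $(d,a)\wedge{\sim_d}$ for all $a\ne b_d$, and erases $(d,b_d)\wedge{\sim_d}$. If $j=k+1$, it picks $(k+1,b_{k+1})\wedge{\sim_k}$. If the transition resets $e$, it also forbids $(i+1,e)\wedge{\sim_i}$.
2. If $i\ne j$ and $m<k$, the second instruction forbids $(d,a)\wedge{\sim_{m+1}}$ for all $d>m$ and all $a$.
3. The remaining instructions create $(0,a_0),\dots,(i,a_i)$.

If $h=k$, then $j\le k$, so there are no picks.

Suppose that the block is executed on a representation of $t$. By (R), for each $d\le k$ at most one node of depth $d$ is $\sim_d$-equivalent to $z$. At most one node of depth $k+1$ is picked. The root is removed. If a node of depth $d>0$ is removed, its parent is $\sim_{d-1}$-equivalent to $z$ and is removed too. Hence the removed nodes form a path $v_0,\dots,v_l$ labelled $b_0,\dots,b_l$. Moreover, for $d\le\min(j,k)$ and every node $u$ of depth at least $d$, (R) gives
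$$u\sim_dz\quad\Longleftrightarrow\quad d\le l\text{ and }v_d\text{ is an ancestor of }u.\tag{$*$}$$

Condition (U2) follows from $(*)$ with $d=i$. For (U1), let $l>m$, so that $i\ne j$. If $m<k$, the second instruction and $(*)$ show that no descendant of $v_{m+1}$ survives. If $m=k$, then $v_{m+1}$ has depth $h$ and is a leaf. Thus the path defines a step $t\rightsquigarrow s$.

Let the created tokens represent the relabelled path of $s$. The invariant is inherited for two surviving tokens, and it is clear for two created tokens. Let $u$ be a survivor and $w$ a created token, both of depth at least $d$, where $d\le k$. Then $u\sim_dw$ is equivalent to $u\sim_dz$.

- If $d\le m$, the ancestor of $w$ of depth $d$ is $v_d$ when $d\le l$, and is fresh otherwise. So (R) follows from $(*)$.
- If $d>m$, then $i>m$ and $m<k$, and the second instruction ensures $u\not\sim_dz$. The ancestor of $w$ of depth $d$ is fresh, so (R) holds again.

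Conversely, let $v_0,\dots,v_l$ define a step $t\rightsquigarrow s$, and put $l'=\min(l,k)$. Choose $z\sim_{l'}v_{l'}$, in a new $\sim_d$-class for every $d$ with $l'<d\le k$. Pick $v_{k+1}$ if $l=k+1$, and nothing otherwise. Exactly $v_0,\dots,v_l$ are removed, and the label tests pass. A token violating the reset test would be a child of $v_i$ excluded by (U2). A token violating the second instruction would be a surviving descendant of $v_{m+1}$, excluded by (U1). So the block can be executed, and it produces $s$. ∎

Theorem 1 and Lemmas 1 and 3 give the lower bounds for equivalence relations.

**Theorem 2.** For fixed $k\ge0$, finite synthesis for $\mathsf{AB}{\sim_k}$ is $\mathbf F_{\Omega_{k+1}}$-hard, even if Spoiler owns just one letter. For fixed $k\ge1$, finite satisfiability is $\mathbf F_{\Omega_k}$-hard. Both problems are $\mathbf F_{\varepsilon_0}$-hard when $k$ is part of the input.

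We turn to total preorders. A marking of a *Petri data net* [LNORW08] is a finite multiset of pairs consisting of a place and a rational number. Markings are ordered by inclusion. A transition is given by multisets of places $I_1,O_1,\dots,I_r,O_r$. It chooses rationals $q_1<\dots<q_r$, consumes the tokens $I_i$ with value $q_i$ for all $i$, and then produces the tokens $O_i$ with value $q_i$.

A *lossy channel system* is a finite automaton that writes to and reads from a FIFO channel, whose letters may be lost at any time. Configurations with the same control state are ordered by the subword relation. Both kinds of system are monotone.

**Theorem 3** ([HSS12]; [CS08]; see [Sch16, Section 6]). It is $\mathbf F_{\Omega_3}$-hard to decide whether a Petri data net can mark a place $a_{\rm fin}$, starting from a single token in a place $a_{\rm in}$. It is $\mathbf F_{\Omega_2}$-hard to decide whether a lossy channel system, started with an empty channel, can reach a given control state.

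The first problem is a normal form of coverability: one extra transition produces the initial marking, and another consumes the target.

**Theorem 4.** For $\mathsf{AB}{\preceq}$, finite synthesis is $\mathbf F_{\Omega_3}$-hard, even if Spoiler owns just one letter, and finite satisfiability is $\mathbf F_{\Omega_2}$-hard.

*Proof.* For a net transition and values $q_1<\dots<q_r$, let $I$ and $O$ be the consumed and produced markings. Put $t\rightsquigarrow t-O'+I$ for every $O'$ included in both $t$ and $O$. Firing the transition from $t-O'+I$ gives $t-O'+O\ge t$, which proves (a). If $s'\to s'-I+O\ge t$, then $O'=t\cap O$ gives $t-O'+I\le s'$, which proves (b).

By density, building a total preorder point by point amounts to choosing a rational value for each point. We use places as colours, and implement $\rightsquigarrow$ by the following block.

1. Create markers $\#_1,\dots,\#_r$. The instruction creating $\#_{i+1}$ forbids $\#_i\wedge{\succeq}$, so their values increase strictly.
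2. For each occurrence of a place $a$ in some $O_i$, execute an instruction that forbids $\#_i\wedge\neg{\approx}$ and picks $a\wedge{\approx}$.
3. For each occurrence of $a$ in some $I_i$, execute an instruction that forbids $\#_i\wedge\neg{\approx}$ and creates $a$.
4. Erase the markers.

The machine creates $a_{\rm fin}$, executes blocks, picks $a_{\rm in}$, and halts. Lemmas 1 and 2 give the first claim.

For a channel system, a read of $a$ is undone by prefixing $a$ to the channel. A write of $a$ is undone by removing a final $a$ or by leaving the channel unchanged. Property (a) is immediate. Property (b) is immediate for reads. For writes, it holds because a subword of $wa$ is a subword of $w$, possibly followed by $a$.

Represent the channel by tokens with strictly increasing values. To undo a read, forbid $\preceq$ and create $a$. To undo a write, forbid ${\succeq}\wedge\neg({\approx}\wedge a)$ and erase $\approx$. The program follows the control graph backwards from the target state, and may halt at the initial state. It is pick-free, so Lemmas 1 and 2 give the second claim. ∎

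The second claim is analogous to the known lower bound for alternating one-register automata over ordered data [FHL16].

The simulations above tolerate a pick that removes nothing. If Spoiler can object to such a step, we obtain undecidability by the familiar device of letting one player check the other's simulation.

**Theorem 5.** Finite synthesis is undecidable for $\mathsf{AB\bar L}$. It is also undecidable for $\mathsf{AB}$ in the variant of the game where only letters are played and Duplicator just has to reach a model. In both cases, one Spoiler letter suffices.

*Proof.* It is undecidable whether a Minsky machine, started with empty counters, halts with empty counters [Min67]. Translate it into a token machine $\mathcal M$ without relations, with one colour per counter. Increments create, decrements pick, and zero tests forbid. Put an idle instruction before $\mathit{halt}$. The question is whether $\mathcal M$ has an accepting execution that is *exact*, meaning that every decrement removes a token.

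Let $\mathsf{dec}$ be the disjunction of the decrementing instructions, and let $\mathit{obj}$ be a new letter of Duplicator. Put
$$\psi_5=\mathsf{unit}\to\big(\mathsf{beg}(\mathsf{dec}\wedge\mathit{bit})\leftrightarrow\mathsf{end}(\mathit{obj})\big),\qquad \mathsf{wit}=\mathsf{just}\wedge\mathsf{end}(\mathit{obj}).$$
The two specifications are obtained by conjoining $\varphi_{\mathcal M}\wedge[G]\psi_5$ with, respectively,
$$[G]\big((\pi\wedge\mathit{halt}\wedge\langle\bar L\rangle(\pi\wedge\mathit{obj}))\to\langle\bar L\rangle\mathsf{wit}\big)\qquad\text{and}\qquad\langle G\rangle(\pi\wedge\mathit{obj})\to\langle G\rangle\mathsf{wit}.$$

Given an exact accepting execution, Duplicator plays as in Lemma 1, and puts $\mathit{obj}$ only where $\psi_5$ requires it. If $\mathit{obj}$ holds on $[y+1,y+1]$, some token $x$ was picked at step $y$. Then $\mathsf{wit}$ holds on $[x,y+1]$, and $y+1$ is not the last point. Both specifications are therefore satisfied. In the first game, the new $B$- and $\bar L$-requests depend only on earlier rows, and she knows $\mathsf{end}(\mathit{obj})$ before each round. So she can declare them correctly.

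Conversely, let Spoiler play $[y,y]$ last in each round, and put $\mathit{bit}$ on it exactly when no $\mathit{pk}$ has been played in that round. On the other intervals he plays as in Lemma 1. In a model, $\mathit{pk}$ never holds on a point interval, so any resulting model again describes an accepting execution. It contains no $\mathsf{wit}$, since $\mathsf{wit}$ in row $y+1$ requires both a pick in row $y$ and $\mathit{bit}$ on $[y,y]$. A decrement without a pick would produce $\mathit{obj}$ before the last point, and thus require a $\mathsf{wit}$. Hence the execution is exact. ∎

## 5 Decidability and upper bounds over finite linear orders

Fix an $\mathsf{AB\bar B}[\mathcal K]$ instance $(\varphi,\Sigma^T_\square)$. Every subformula $\psi$ is a Boolean combination of elements of $\Sigma^T$. For $H\subseteq\Sigma^T$, we write $H\Vdash\psi$ if this combination is true when exactly the elements of $H$ are true.

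A word of labels $H_0\cdots H_m$ is *fulfilling* if, for all requests of $\varphi$ and all $i$:

- $\langle A\rangle\psi\in H_0$ exactly when $H_j\Vdash\psi$ for some $j$;
- $\langle B\rangle\psi\in H_i$ exactly when $H_j\Vdash\psi$ for some $j<i$;
- $\langle\bar B\rangle\psi\in H_i$ exactly when $H_j\Vdash\psi$ for some $j>i$.

**Lemma 4.** A labelling $\lambda$ over $\{0,\dots,n\}$ is successful if and only if:

1. it is legal;
2. $\lambda(0,0)\Vdash\varphi$;
3. labels in the same row contain the same $A$-requests;
4. every column word $\lambda(x,x)\cdots\lambda(x,n)$ is fulfilling.

*Proof.* In a successful labelling, $\lambda(x,y)\Vdash\psi$ is equivalent to the truth of $\psi$ on $[x,y]$, and the four conditions follow from the semantics. Conversely, conditions 3 and 4 give this equivalence by induction on $\psi$. For an $A$-request on $[x,y]$, we pass to $[y,y]$ by condition 3 and use column $y$. For the other requests, we use column $x$. Conditions 1 and 2 then give success. ∎

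For each request, fulfilment is a fixed regular property of two bits per position. Hence the fulfilling words are recognized by a complete deterministic automaton with $c=2^{O(|\varphi|)}$ states.

A *configuration* is a nonempty member of $\mathcal K$ coloured by these states. The configuration after round $y$ colours each point $x$ with the state reached on $\lambda(x,x)\cdots\lambda(x,y)$. It does not record the temporal order of the points.

A round can be played from any configuration $C$. A new element $z$ is added, and each $u\in C\cup\{z\}$ receives a label $H_u$ as in Definition 2, with $u$ standing for the interval from $u$ to $z$. The round is *valid* if all labels contain the same $A$-requests and their special letters describe an extension of $C$ by $z$ that lies in $\mathcal K$. Its *outcome* is this extension, with the state of each $u$ updated by reading $H_u$. The element $z$ starts from the initial state.

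Let $W_0$ consist of the configurations all of whose colours are accepting. Let $W_{i+1}$ consist of $W_i$ and the configurations from which Duplicator can force a valid round with outcome in $W_i$. The *rank* of $C$ is the least $i$ with $C\in W_i$, if there is one.

A violation of conditions 1–3 of Lemma 4 cannot be repaired in later rounds; for condition 1 this follows from heredity. So, as long as these conditions hold, the current configuration is in $W_i$ exactly when Duplicator can force success now or within $i$ further rounds.

**Lemma 5.** If $C\le D$ and $D\in W_i$, then $C\in W_i$.

*Proof.* We use induction on $i$. The case $i=0$ is clear. For the step, it suffices to consider $D\in W_{i+1}\setminus W_i$, with a strategy $\sigma$ for one round witnessing this. Regard $C$ as a substructure of $D$.

Since Spoiler chooses the order of the moves, a round from $C$ is the beginning of a round from $D$ in which he visits $C\cup\{z\}$ first. Duplicator can therefore answer according to $\sigma$. Complete the round from $D$ with arbitrary moves of Spoiler, still answered by $\sigma$. The completed round is valid and has an outcome $D'\in W_i$. By heredity, the round from $C$ is valid, and its outcome $C'$ satisfies $C'\le D'$. By induction $C'\in W_i$, and so $C\in W_{i+1}$. ∎

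Let $\ell_{\mathcal K}(c)$ be the supremum of the lengths of the bad sequences $C_0,C_1,\dots$ of $c$-coloured members of $\mathcal K$ in which $C_j$ has $j+1$ elements.

**Lemma 6.** If Duplicator wins, she can force a successful labelling with at most $\ell_{\mathcal K}(c)$ points.

*Proof.* The game is finitely branching, so by König's lemma a winning strategy wins within a bounded number of rounds. Thus she can answer each opening move so that conditions 1–3 hold and the one-element configuration $C_0$ has some rank $r$.

A configuration of rank $i+1$ has an outcome of rank exactly $i$. Indeed, all outcomes of a witnessing strategy have rank at most $i$, and if all had smaller rank, the configuration would belong to $W_i$. We therefore obtain $C_0,\dots,C_r$, where $C_j$ has $j+1$ elements and rank $r-j$. By Lemma 5 this sequence is bad. Hence $r+1\le\ell_{\mathcal K}(c)$. ∎

**Theorem 6.** For every tame class $\mathcal K$, finite synthesis for $\mathsf{AB\bar B}[\mathcal K]$ is decidable. If membership in $\mathcal K$ is decidable in elementary time, the running time is elementary in $\ell_{\mathcal K}(c)$ and the size of the instance.

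*Proof.* Up to isomorphism, the sequences defining $\ell_{\mathcal K}(c)$ form a finitely branching tree without infinite branches. This tree is finite, and we compute its height by generating it level by level. By Lemma 6, it remains to evaluate the game tree truncated after $\ell_{\mathcal K}(c)$ rounds. Both exhaustive searches obey the stated time bound. ∎

It remains to bound $\ell_{\mathcal K}(c)$ for nested equivalences and total preorders. Bounds of the required order are known for words [SS11, HSS12] and for nested multisets [Ros17, BS26]. We derive a version that is uniform in $k$, using the residual method of those papers and the following result. The *norm* of an ordinal below $\varepsilon_0$ is the largest coefficient occurring, at any depth, in its Cantor normal form.

**Theorem 7** (consequence of [Sch14, Theorem 3.3]). Let $g$ be strictly increasing with $g(x)>x$, and let $h,n\ge1$. A descending sequence $\alpha_0>\alpha_1>\cdots$ below $\Omega_{h+1}$, in which $\alpha_j$ has norm at most $g^j(n)$, has length at most $F_{g,\Omega_h}(n)$.

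The cited theorem gives the Cichoń function $g_{\Omega_{h+1}}(n)$. This is at most the Hardy function $g^{\Omega_{h+1}}(n)=F_{g,\Omega_h}(n)$.

We describe quasi-orders by *sums* $X$, *products* $P$ and *factors* $Q$:
$$X::=P_1+\dots+P_r,\qquad P::=Q_1\times\dots\times Q_r,\qquad Q::=\mathsf M(P)\mid X^*\qquad(r\ge0).$$
Sums are disjoint unions, and products are ordered componentwise. The empty product is the singleton $1$. The factor $\mathsf M(P)$ consists of the finite multisets over $P$, one being below another if it injects into it with each element sent to a greater or equal one. The factor $X^*$ consists of the finite words over $X$, ordered in the same way by injections that preserve the order of positions.

We distribute products over sums, and identify $\mathsf M(P_1+\dots+P_r)$ with the isomorphic order $\mathsf M(P_1)\times\dots\times\mathsf M(P_r)$. The *width* of an element is the largest size of a multiset or word occurring in it, at any depth.

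Using the natural sum $\oplus$, we assign ordinals by
$$o\Big(\sum_iP_i\Big)=\bigoplus_io(P_i),\qquad o\Big(\prod_iQ_i\Big)=\omega^{\bigoplus_ie(Q_i)},\qquad e(\mathsf M(P))=o(P),\qquad e(X^*)=\omega^{o(X)}.$$
All these ordinals are below $\varepsilon_0$, and each $o(P)$ and each $e(Q)$ is a power of $\omega$. The norm of $o(X)$ is at most the length $|X|$ of the expression $X$.

**Lemma 7.** There is a strictly increasing primitive recursive function $g$ with the following property. If $o(X)<\Omega_{h+1}$, with $h\ge1$, and $n\ge|X|$, then every bad sequence $x_0,x_1,\dots$ in $X$ in which $x_j$ has width at most $j+1$ has length at most $F_{g,\Omega_h}(n)$.

*Proof.* For $x\in X$, we construct a sum $X/x$ with $o(X/x)<o(X)$, and a map $f$ from $\{y:x\not\le y\}$ to $X/x$. The map does not increase width, and $f(y)\le f(y')$ implies $y\le y'$. The construction is by structural recursion.

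- In a sum, replace the summand $P$ containing $x$ by $P/x$.
- For a product, put $(\prod_iQ_i)/x=\sum_i\big((Q_i/x_i)\times\prod_{j\ne i}Q_j\big)$. Send $y$ to a summand $i$ with $x_i\not\le y_i$.
- For a multiset $x=\{a_1,\dots,a_r\}$, put $\mathsf M(P)/x=\sum_{i=1}^rP^{i-1}\times\mathsf M(P/a_i)$. Given $y\not\ge x$, successively remove elements $b_1\ge a_1,\ b_2\ge a_2,\dots$ from $y$. This fails at some $i\le r$. Send $y$ to the tuple consisting of $b_1,\dots,b_{i-1}$ and the remaining multiset, mapped elementwise into $P/a_i$.
- For a word $x=a_1\cdots a_r$, put $X^*/x=\sum_{i=1}^rX^{i-1}\times\prod_{j\le i}(X/a_j)^*$. Leftmost matching writes $y\not\ge x$ as $w_1b_1\cdots b_{i-1}w_i$, with $i\le r$, where no letter of $w_j$ is above $a_j$. Send $y$ to the tuple of the $b_j$ and the letterwise images of the $w_j$.

In each case the two properties of $f$ follow directly from those of the maps used recursively.

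We check that the ordinal decreases. Each factor $Q'$ of a summand of $Q/x$ satisfies $e(Q')<e(Q)$. For factors coming from $P^{i-1}$ or $X^{i-1}$, this follows from $\alpha<\omega^\alpha$. For the others, it follows from the inductive inequalities $o(P/a_i)<o(P)$ and $o(X/a_j)<o(X)$. The ordinals below a power of $\omega$ are closed under natural sums. Hence each summand of $P/x$ has ordinal below $o(P)$, and so does their sum. It follows that $o(X/x)<o(X)$.

Each level of the recursion produces an expression whose size is elementary in $|X|$, the width of $x$, and the sizes of the recursive results. The depth of the recursion is $O(|X|)$. So there is a strictly increasing primitive recursive $g$, with $g(n)>n$, such that $|X/x|\le g(n)$ whenever $|X|$ and the width of $x$ are at most $n$.

Given the bad sequence, put $X_0=X$ and $X_1=X_0/x_0$. The images of $x_1,x_2,\dots$ form a bad sequence in $X_1$, with the same bounds on width. Repeating this gives $o(X_0)>o(X_1)>\cdots$, with one descent for each element of the sequence. Since $j+1\le g^j(n)$, induction gives $|X_j|\le g^j(n)$. Theorem 7 now applies. ∎

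We can now state and prove the main result.

**Theorem 8.** For the game of Definition 2, the following hold.

1. For fixed $k\ge0$, finite synthesis for $\mathsf{AB\bar B}{\sim_k}$ is $\mathbf F_{\Omega_{k+1}}$-complete. In particular, it is $\mathbf F_{\omega^\omega}$-complete for $\mathsf{AB\bar B}{\sim}$.
2. Finite synthesis for $\mathsf{AB\bar B}{\preceq}$ is $\mathbf F_{\Omega_3}$-complete.
3. Finite satisfiability is $\mathbf F_{\Omega_k}$-complete for $\mathsf{AB\bar B}{\sim_k}$, for fixed $k\ge1$, and $\mathbf F_{\Omega_2}$-complete for $\mathsf{AB\bar B}{\preceq}$.
4. When $k$ is part of the input, both problems for $\mathsf{AB\bar B}{\sim_k}$ are $\mathbf F_{\varepsilon_0}$-complete.

The lower bounds hold without the modality $\langle\bar B\rangle$ and with at most one Spoiler letter.

*Proof.* Hardness is given by Theorems 2 and 4. For membership, we use the robustness of the classes [Sch16, Corollary 4.3 and Lemma 4.6]: if $\alpha\ge\omega$ and $g,p$ are primitive recursive, with $g$ strictly increasing, then a problem decidable in time elementary in $F_{g,\alpha}(p(n))$ belongs to $\mathbf F_\alpha$.

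Let $E_c$ be the sum of $c$ singletons. A configuration over $k$ nested equivalences is coded in $\mathsf M^{k+1}(E_c)$: a $\sim_k$-class is coded by the multiset of its colours, and a $\sim_d$-class by the multiset of the codes of its $\sim_{d+1}$-classes. A configuration over a total preorder is coded in $\mathsf M(E_c)^*$, by listing the multisets of colours of its $\approx$-classes in increasing order.

In both cases, if the code of $C$ is below that of $D$, then $C\le D$. So bad sequences of configurations give bad sequences of codes. The width of a code is at most the number of elements of the configuration. Moreover,
$$o(\mathsf M^{k+1}(E_c))<\Omega_{k+2},\qquad o(\mathsf M(E_c)^*)=\omega^{\omega^{\omega^c}}<\Omega_4.$$
Lemma 7 bounds $\ell_{\mathcal K}(c)$ by $F_{g,\Omega_{k+1}}(n)$ and $F_{g,\Omega_3}(n)$, respectively, for some $n=O(c+k)$. Theorem 6 gives items 1 and 2.

For item 4, take also $n\ge k$, and apply Lemma 7 with $h=n+1$. The bound is $F_{g,\Omega_{n+1}}(n)=F_{g,\varepsilon_0}(n)$, and the algorithm of Theorem 6 is uniform in $k$.

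For item 3, let $\Sigma^T_\square=\emptyset$, so that Duplicator can force any valid round. Write $C\sqsubseteq D$ if some map $f:C\to D$, not necessarily injective, preserves colours and both preserves and reflects the relations.

Lemma 5 now holds for $\sqsubseteq$. Indeed, given a valid round from $D$ with labels $H_v$, extend $f$ by $f(z)=z$ and give each $u\in C\cup\{z\}$ the label $H_{f(u)}$. Inverse images of nested equivalences are nested equivalences, and the inverse image of a total preorder is a total preorder. So this is a valid round from $C$, and $f$ witnesses $\sqsubseteq$ between the two outcomes. Consequently, Lemma 6 and Theorem 6 hold with $\sqsubseteq$ in place of $\le$.

To compare configurations under $\sqsubseteq$, it suffices to code each $\sim_k$-class, or each $\approx$-class, by its *set* of colours. The codes then lie in $\mathsf M^k(E_{2^c})$ or in $E_{2^c}^*$, whose ordinals are below $\Omega_{k+1}$ and $\Omega_3$, respectively. Lemma 7 gives item 3. ∎

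## 6 Conclusion

We have determined the complexity of finite synthesis, with declared temporal subformulas, for $\mathsf{AB\bar B}$ with any number of nested equivalences or with a total preorder, and we have extended decidability to all tame classes. The proofs also explain the gap between satisfiability and synthesis. In a model, equivalent points in the same automaton state can be treated alike, so only the set of states in a class matters. In the game, one input letter lets the environment tell such points apart. Their multiplicities then matter, and this costs one level in the tower of $\omega$'s. We leave open the exact complexity for forest orders.
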